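# Universal Portfolio Selection and the Expected Time to Reach a Goal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal portfolio strategies attain the optimal growth rate in unknown stationary and ergodic markets. We ask whether they can also minimize the expected time needed to reach a large wealth. Without further assumptions no strategy can. We then consider markets with cash, finitely many possible return vectors and a risk neutral distribution, in which an investor who knows the law of the market reaches some goal at a time $T$ with $\mathbf E e^{\lambda T}<\infty$. If every return vector contains a rising asset, we find the critical value $\Lambda_\rho$ of $\lambda$ for each moment $\rho>0$. Above it, one strategy asymptotically minimizes the $\rho$-th moment of the time in all these markets. Below it, every strategy has an infinite $\rho$-th moment in one of them. For other finite return sets we give upper and lower bounds, which agree for the expected time in the symmetric binomial model.

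## 1 Introduction

An investor may judge a strategy by the wealth it produces in a given long time, or by the time it takes to produce a given large wealth. For i.i.d. returns with a known distribution, the log-optimum portfolio is asymptotically best in both senses (Breiman [4]).

The first criterion can still be met when the market is stationary and ergodic and its law is unknown. There are **universal strategies** (Algoet [1]), and a simple one is a combination of histogram experts (Györfi, Schäfer [9]). Kernel and nearest neighbor experts can be used as well (Györfi, Lugosi, Udina [7], Györfi, Udina, Walk [10]). The second criterion has been pursued in models with a known law (Hayes [11], Kardaras, Platen [13], Zhitlukhin [18]). We know of no earlier treatment for an unknown ergodic market.

The classical limits of universal prediction come from processes containing structure that the observer has had no time to learn (Ryabko [16], Shields [17], Györfi, Morvai, Yakowitz [8]). We use this idea too. For the time to reach a goal, however, one must also ask how quickly an *informed* investor, who knows the law, can profit from that structure. He needs time to find out where in the process he is.

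The purpose of this paper is to compare the two waiting times, and so to determine how far the theorem of [9] extends to Breiman's second criterion. For finite return sets with cash, an exponential tail for the informed investor becomes a polynomial tail for the best universal one. We determine the critical exponent when some asset rises on every possible day, and we bound it otherwise.

## 2 Prediction for Time to a Goal: The Critical Speed

The market has $d\ge 2$ assets. A day is described by a return vector $x\in(0,\infty)^d$. The first asset is cash, so $x^{(1)}=1$. A strategy $B$ chooses a probability vector $b(x_1^{i-1})$ for day $i$. Starting from unit capital, it has wealth
$$S_n(B)=\prod_{i=1}^n\big(b(x_1^{i-1}),x_i\big).$$
Dividing the initial capital among countably many strategies, and letting each run on its own, is again a strategy. For a goal $z>1$ put
$$T_z(B)=\inf\{n:\ S_n(B)\ge z\}.$$

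A *market* is a stationary and ergodic sequence $\{X_n\}$ of return vectors. Suppose that $\mathbf E|\ln X_1^{(j)}|<\infty$ for all $j$, and let $S_n^*$ be the wealth of the log-optimum strategy. Algoet and Cover [2] showed that $n^{-1}\ln S_n^*$ converges a.s. to a constant $W^*$, and that $S_n(B)/S_n^*$ is a nonnegative supermartingale for every $B$. In the i.i.d. case with $W^*>0$, the least expected time to reach $z$ is asymptotic to $(\ln z)/W^*$ (Breiman [4]).

We recall the histogram strategy. Let $G_\ell$, $\ell\geq1$, be the quantizers of nested finite partitions of $\mathcal R^d$ with $m_\ell$ cells. Assume that the largest diameter of a cell meeting any given ball tends to zero. On day $n$, the expert $B^{(k,\ell)}$ uses a portfolio $b$ maximizing $\prod(b,x_i)$ over the days $k<i<n$ with $G_\ell(x_{i-k}^{i-1})=G_\ell(x_{n-k}^{n-1})$. If there is no such day, it uses the uniform portfolio. The strategy $B_H$ gives capital $q_{k,\ell}>0$ to $B^{(k,\ell)}$, where $\sum q_{k,\ell}=1$.

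**Theorem 1** (Györfi, Schäfer [9]). *In every market with $\mathbf E|\ln X_1^{(j)}|<\infty$ for all $j$, we have $n^{-1}\ln S_n(B_H)\to W^*$ a.s.*

If $W^*>0$, it follows that $T_z(B_H)/\ln z\to1/W^*$ a.s. Our question concerns the moments.

**Definition 1** *Let $\rho>0$. A strategy $B$ is **$\rho$-optimal** in a market if $W^*>0$ and*
$$\mathbf E\,T_z(B)^\rho\ \sim\ \inf_{B'}\mathbf E\,T_z(B')^\rho\ \sim\ \Big(\frac{\ln z}{W^*}\Big)^\rho\qquad(z\to\infty).$$
*A market has **speed** $\lambda>0$ if $\mathbf E\exp(\lambda T_{z'}(B'))<\infty$ for some strategy $B'$ and some goal $z'>1$. Here $B'$ may depend on the law of the market.*

Write $T'=T_{z'}(B')$, and let $T_i'$ be the corresponding duration when $B'$ starts afresh on day $i+1$. By stationarity, $T_i'$ has the law of $T'$. Restarting $B'$ after each success reaches $(z')^r$ within $rk$ days, except with probability at most $rk\,\mathbf P\{T'>k\}$. So in a market of positive speed the informed investor reaches *every* goal in a time with exponential tails.

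Except in Proposition 1, the returns lie in a finite set $\mathcal A$ with $m$ elements, and we speak of an $\mathcal A$-market. For $\kappa\ge0$ let $\mathcal M_\kappa$ be the compact convex set of distributions $\nu$ on $\mathcal A$ with
$$\sum_a\nu(a)a^{(j)}\le1+\kappa\qquad(j=1,\dots,d).$$
We call the members of $\mathcal M=\mathcal M_0$ **risk neutral**, and we assume throughout that $\mathcal M\ne\emptyset$. Otherwise, by the minimax theorem, a fixed portfolio gains on every day.

If each return has a risk neutral conditional distribution given the earlier ones, then $S_n(B)$ is a supermartingale. Ville's inequality then gives
$$\mathbf P\{\sup_nS_n(B)\ge z\}\le1/z.\tag{1}$$

Let $H$ denote entropy and $D$ relative entropy. Put
$$F_\rho(\mu,\nu)=\rho H(\mu)+(1+\rho)D(\mu\|\nu)=\sum_a\mu(a)\ln\frac{\mu(a)}{\nu(a)^{1+\rho}},\qquad f_\rho(\nu)=\min_{\mu\in\mathcal M}F_\rho(\mu,\nu).$$
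Let $\mathcal D=\{a\in\mathcal A:\max_ja^{(j)}=1\}$ be the set of days on which no asset rises. Define
$$\Lambda_\rho=\sup_{\nu\in\mathcal M}f_\rho(\nu),\qquad \Lambda_\rho^-=\sup_{\nu\in\mathcal M}\min\{f_\rho(\nu),-\ln\nu(\mathcal D)\},\qquad h=\max_{\nu\in\mathcal M}H(\nu).$$
Taking $\mu=\nu$ shows that $\Lambda_\rho^-\le\Lambda_\rho\le\rho h$. Without the constraint $\mu\in\mathcal M$, the minimum of $F_\rho(\cdot,\nu)$ would be $-\ln\sum\nu(a)^{1+\rho}$. Such Rényi entropies are familiar from guessing (Arikan [3]) and from digital trees (Pittel [15]).

We prove that below speed $\Lambda_\rho^-$ every strategy fails in some market (Theorem 2), and that above speed $\Lambda_\rho$ a single strategy succeeds in all (Theorem 3). Together these give the following result.

**Corollary 1** *Assume that $\mathcal A$ is finite, $\mathcal M\ne\emptyset$ and $\mathcal D=\emptyset$. A strategy that is $\rho$-optimal in all $\mathcal A$-markets of speed $\lambda$ exists if $\lambda>\Lambda_\rho$, and does not exist if $\lambda<\Lambda_\rho$.*

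Under a mild condition on $\{q_{k,\ell}\}$, the histogram strategy itself succeeds above speed $\rho h$ (Theorem 4). Here are three examples.

(a) Take cash and one stock with two possible returns, $\alpha<1<\beta$, where $\alpha+\beta\le2$. The uniform distribution $\nu$ is risk neutral and $F_1(\mu,\nu)=2\ln2-H(\mu)$. Hence $\Lambda_1^-=\Lambda_1=h=\ln2$. A finite $\mathbf E(2+\varepsilon)^{T'}$ makes the optimal expected time learnable, whereas a finite $\mathbf E(2-\varepsilon)^{T'}$ does not even make a finite expected time learnable.

(b) If $\mathcal M=\{\nu\}$ and $\mathcal D=\emptyset$, the critical speed is $\rho H(\nu)$. In this case and in (a), Theorem 4 shows that no strategy has a lower critical speed than $B_H$.

(c) Let $\mathcal A=\{(1,1.1,0.9),\,(1,0.6,1.2)\}$. The risk neutral distributions are $(p,1-p)$ with $2/3\le p\le4/5$. For $\mu=(4/5,1/5)$, the value $F_1(\mu,\nu)$ is largest at $p=2/3$, and there this $\mu$ is the unconstrained minimizer. Thus the critical speed is $\Lambda_1=\ln(9/5)$, which is smaller than $h$.

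These are thresholds for classes of markets. A strategy may well be $\rho$-optimal in a particular market of low speed. We do not settle the boundary $\lambda=\Lambda_\rho$, or the range between $\Lambda^-_\rho$ and $\Lambda_\rho$ when these differ. Nor do we decide whether $B_H$ attains $\Lambda_\rho$ when $\Lambda_\rho<\rho h$.

The proofs use standard facts on types, that is, empirical distributions of strings (Cover, Thomas [5]). Strings of length $k$ have at most $(k+1)^m$ types. At most $e^{kH(\mu)}$ strings have type $\mu$, and each has probability $e^{-k(H(\mu)+D(\mu\|\nu))}$ under i.i.d. sampling from $\nu$. The letters $c,C$ denote positive constants that may change from line to line.

Let $b_{j,\theta}$ be the portfolio with a fraction $\theta$ in asset $j$ and the rest in cash.

**Lemma 1** *For every $\kappa>0$ there are $\theta\in\{1/2,1/4,\dots\}$ and $\gamma>0$ such that every $\mu\notin\mathcal M_\kappa$ satisfies $\sum_a\mu(a)\ln(b_{j,\theta},a)\ge\gamma$ for some $j\ge2$.*

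**Proof.** Choose $j$ with mean return above $1+\kappa$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, the sum is at least $\theta\kappa-C\theta^2$. Take $\theta$ small. □

## 3 Prediction for Slow Markets: A Lower Bound

**Theorem 2** *Let $\mathcal A$ be finite with $\mathcal M\neq\emptyset$. Let $\rho>0$, $0<\lambda<\Lambda_\rho^-$ and $z'>1$. For every strategy $B$ there are an $\mathcal A$-market and a strategy $B'$ such that*
$$\mathbf E\,e^{\lambda T_{z'}(B')}<\infty,\qquad\text{but}\qquad \mathbf E\,T_z(B)^\rho=\infty\quad\text{for every }z>1.$$

The market will occasionally play a long fixed word, originally drawn from a risk neutral distribution. The strategy $B$ cannot profit from this word. The informed investor wins as soon as the returns either locate him in the word or have a type far from $\mathcal M$.

**Proof of Theorem 2.** Choose $\nu\in\mathcal M$ with $f_\rho(\nu)>\lambda$ and $e^\lambda\nu(\mathcal D)<1$. Since $f_\rho(\nu)\le\rho H(\nu)$, it is not a point mass. The function $F_\rho(\mu,\nu)$ is infinite unless $\mu\ll\nu$, and for such $\mu$ it is jointly continuous in $(\rho,\mu)$. By compactness there are $0<\rho_1<\rho_2<\rho$, $\lambda_1>\lambda$ and $\kappa>0$ with
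$$F_{\rho_1}(\mu,\nu)\ge\lambda_1\qquad(\mu\in\mathcal M_\kappa).\tag{2}$$
Take $\theta,\gamma$ from Lemma 1. Fix $a_0\in\mathcal A\setminus\mathcal D$ and put
$$g=\min_{a\notin\mathcal D}\max_ja^{(j)}>1,\qquad\pi_s=\frac1{(s+1)(s+2)}\quad(s\ge0).$$
Choose an integer $R$ with $g^R\ge6z'$. Put $z_1=z'/\pi_R$, and choose an integer $k_0$ with $e^{\gamma k_0}\ge3dz_1$.

*The words.* Fix $r\ge1$, let $n$ be large and even, and let $\xi_1,\xi_2,\dots$ be i.i.d. with distribution $\nu$. Call a string a *key* if its probability lies in $(0,1/n]$ and every proper prefix has probability above $1/n$. Keys have length at most $K=O(\ln n)$. They form a prefix-free set and each has probability at least $c/n$, so there are $O(n)$ of them.

For $i\ge0$, let $\tau_i\le K$ be the first $k$ for which one of the following holds:

- $\xi_{i+1}^{i+k}$ is a key;
- $k\ge k_0$ and the type of $\xi_{i+1}^{i+k}$ is outside $\mathcal M_\kappa$.

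Put $L=\lceil\sqrt{\ln n}\rceil$. Let $U_i$ be the number of further symbols, after position $i+\tau_i$, needed to see $L$ symbols outside $\mathcal D$. Put $V_i=\tau_i+U_i$.

If $\tau_i>k\ge k_0$, the type $\mu$ of $\xi_{i+1}^{i+k}$ belongs to $\mathcal M_\kappa$ and satisfies $ne^{-k(H(\mu)+D(\mu\|\nu))}>1$. Summing over such types and using (2), we get
$$\mathbf P\{\tau_i>k\}\le\sum_\mu e^{-kD(\mu\|\nu)}\Big(ne^{-k(H(\mu)+D(\mu\|\nu))}\Big)^{\rho_1}\le n^{\rho_1}(k+1)^me^{-\lambda_1k}.$$
Hence $\mathbf Ee^{\lambda\tau_i}\le Cn^{\rho_1}$. The variable $U_i$ is independent of $\tau_i$ and is a sum of $L$ independent geometric variables. Since $e^\lambda\nu(\mathcal D)<1$, we have $\mathbf Ee^{\lambda U_i}=C^L=n^{o(1)}$.

Consider three properties of the sequence $\xi$.

(i) $\sum_{i=0}^{n-1}e^{\lambda V_i}\le n^{1+\rho_2}$.

(ii) No key occurs more than $K\lceil\ln n\rceil$ times in $\xi_1^n$.

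(iii) For at least $n/(4(r+1))$ indices $0\le i<n/2$, the wealth of $B$ on the returns $\xi_{i+1}^{i+n/2}$ stays below $1+1/r$.

By Markov's inequality, (i) has probability tending to one as $n\to\infty$.

So does (ii). Indeed, occurrences of a key at positions in one residue class modulo its length are independent, and their expected number is at most one. There are $t$ or more of them with probability at most $1/t!$. For $t=\lceil\ln n\rceil$, the union bound $CnK/t!$ tends to zero.

By (1), each index in (iii) qualifies with probability at least $1/(r+1)$. The fraction of qualifying indices is therefore at least $1/(2(r+1))$ with probability at least $1/(2(r+1))$. This bounds the probability of (iii) from below, uniformly in $n$.

We can thus fix $n=n_r$ and a realization satisfying (i)–(iii), with $n$ so large that also
$$K,L\le n,\qquad n^{\rho-\rho_2}\ge4^r,\qquad g^L\ge3\cdot2^rz_1K\lceil\ln n\rceil,\qquad g^L\ge3z'/\pi_K.\tag{3}$$
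The $r$-th *block* consists of the word $\xi_1^n$ followed by $L$ copies of $a_0$. We write $V_i^{(r)}$ for its values $V_i$.

*The market.* Concatenate independent blocks, choosing block $r$ with probability $p_r$ proportional to $2^{-r}n_r^{-1-\rho_2}$. The mean block length $\bar n$ is finite. The current block and the position in it form an irreducible positive recurrent Markov chain, whose stationary distribution gives mass $p_r/\bar n$ to each position of block $r$. In its stationary version the returns form an $\mathcal A$-market.

Let $z>1$ and $1+1/r\le z$. By (iii) and (3),
$$\mathbf E\,T_z(B)^\rho\ge\frac{p_r}{\bar n}\cdot\frac{n_r}{4(r+1)}\cdot\Big(\frac{n_r}2\Big)^\rho\ge\frac{c\,2^r}{r+1}.$$
Letting $r\to\infty$ shows that this moment is infinite.

*The informed strategy.* The $r$-th *lookup strategy* holds cash until the returns seen so far form a key for $n_r$. It then divides its capital equally among the occurrences of this key in the $r$-th word, and stays in cash if there are none. Each share assumes that block $r$ continues from its occurrence. It invests each day in an asset with the largest anticipated return, and moves to cash at the anticipated end of the block. A share whose assumption is correct never loses, and it gains a factor of at least $g$ on every day outside $\mathcal D$.

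Let $B^0$ divide its capital as follows, keeping the remainder in cash:

- $1/(3d)$ to each constant portfolio $b_{j,\theta}$, $j\ge2$;
- $1/3$ to an asset with the largest return in $a_0$;
- $2^{-r}/3$ to the $r$-th lookup strategy, for each $r$.

For each $s\ge0$, the strategy $B'$ gives capital $\pi_s$ to a copy of $B^0$ that waits in cash for $s$ days before starting.

Suppose that the first return is symbol $i+1$ of block $r$, where $i<n=n_r$. We claim that $T'\le V_i^{(r)}$.

First let $i+\tau_i\le n$. If $\tau_i$ is triggered by the type, Lemma 1 shows that $B^0$ has wealth at least $e^{\gamma k_0}/(3d)\ge z_1$ on day $\tau_i$. Otherwise a key has appeared. Then $L$ further days outside $\mathcal D$ occur within the block and by day $V_i$, because replacing the symbols after $\xi_n$ by $a_0$ can only hasten this. By (ii) and (3), the correct share of the lookup strategy then gives $B^0$ wealth at least $z_1$. In both cases $B'$ reaches $\pi_0z_1\ge z'$.

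If $i+\tau_i>n$, the word ends after $s=n-i<\tau_i\le K$ days. The copy with delay $s$ then meets $L$ copies of $a_0$. On day $s+L\le V_i$ its wealth is at least $\pi_Kg^L/3\ge z'$. This proves the claim.

It remains to consider a start in the final run of a block. If at least $R$ copies of $a_0$ remain, then $T'\le R$, since $\pi_0g^R/3\ge z'$. Otherwise a new block $r$, chosen with probability $p_r$, begins after $s<R$ days. As $\tau_0\le K\le n_r$, the first case above applies to the copy with delay $s$. That copy reaches $\pi_sz_1\ge z'$ by day $R+V_0^{(r)}$.

Altogether, by (i),
$$\mathbf Ee^{\lambda T'}\le\sum_r\frac{p_r}{\bar n}\sum_{i<n_r}e^{\lambda V_i^{(r)}}+e^{\lambda R}\sum_rp_re^{\lambda V_0^{(r)}}\le C\sum_rp_rn_r^{1+\rho_2}<\infty.\qquad\square$$

When infinitely many return vectors are allowed, as in Theorem 1, no speed is sufficient.

**Proposition 1** *Let $d=3$, let $B$ be a strategy, and let $\varphi\ge0$ be nondecreasing and unbounded. There is a market with countably many return vectors in $[1/2,3/2]^3$ in which some strategy has $S_n\ge(5/4)^{\lfloor(n-1)/2\rfloor}$ for all $n$ a.s., while $\mathbf E\varphi(T_z(B))=\infty$ for every $z>1$.*

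**Proof.** Choose even numbers $n_r\ge2$ with $\varphi(n_r/2)\ge4^r$, and pairwise distinct numbers $\varepsilon_{r,i}\in[1/4,1/2]$. Block $r$ consists of the vectors
$$(1,\ 1+\sigma_{r,i}\varepsilon_{r,i},\ 1-\sigma_{r,i}\varepsilon_{r,i}),\qquad i=1,\dots,n_r.$$
With independent fair signs $\sigma_{r,i}$, every wealth process is a martingale. So, as above, the signs can be fixed to satisfy (iii). Concatenate blocks with $p_r$ proportional to $2^{-r}/n_r$. Then $\mathbf E\varphi(T_z(B))\ge c\,2^r/(r+1)$ for all large $r$.

Each return determines the next one unless it ends a block. The informed investor holds cash on day one and on the first day of each block. On every other day he gains a factor of at least $5/4$. □

## 4 Prediction for Fast Markets: Pattern Experts

We add to $B_H$ a family of experts, each of which specializes in a single pattern. Let $\ell,i\ge1$ and $2\le j\le d$, and let $s$ be a string of $k\ge0$ values of $G_\ell$. The corresponding **pattern expert** uses $b_{j,2^{-i}}$ on the days $t>k$ with $G_\ell(x_{t-k}^{t-1})=s$, and holds cash on all other days. It receives capital
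$$\frac{2^{-\ell-i-k-2}\,m_\ell^{-k}}{d-1}.$$
These amounts sum to $1/2$. The other half goes to $B_H$.

The resulting strategy $\widehat B$ does not depend on $\mathcal A$, $\rho$ or $\lambda$. Since $S_n(\widehat B)\ge S_n(B_H)/2$, Theorem 1 also holds for $\widehat B$.

**Theorem 3** *Let $\mathcal A$ be finite with $\mathcal M\ne\emptyset$, and let $\rho>0$ and $\lambda>\Lambda_\rho$. Then $\widehat B$ is $\rho$-optimal in every $\mathcal A$-market of speed $\lambda$.*

Two lemmas are needed. The first reduces $\rho$-optimality to a tail bound.

**Lemma 2** *Suppose that in an $\mathcal A$-market $n^{-1}\ln S_n(B)\to W^*$ a.s., and that for some $\rho'>\rho$*
$$\mathbf P\{\ln S_n(B)\le y\}\le C(y/n)^{\rho'}\qquad(n\ge1,\ y\ge1).\tag{4}$$
*Then $B$ is $\rho$-optimal.*

**Proof.** Taking $y=\varepsilon n$ with $C\varepsilon^{\rho'}<1$ shows that $W^*>0$. Hence $T_z(B)/\ln z\to1/W^*$ a.s. For $z\ge e$ and $t\ge2$, (4) gives $\mathbf P\{T_z(B)>t\ln z\}\le Ct^{-\rho'}$. Thus $(T_z(B)/\ln z)^\rho$ is uniformly integrable, and its expectation tends to $(1/W^*)^{\rho}$.

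For the infimum, let $0<\varepsilon<1/2$ and $n=\lfloor(1-2\varepsilon)(\ln z)/W^*\rfloor$. Ville's inequality for $S_t(B')/S_t^*$ gives, for every $B'$,
$$\mathbf P\{T_z(B')\le n\}\le z^{-\varepsilon}+\mathbf P\Big\{\max_{t\le n}\ln S_t^*\ge(1-\varepsilon)\ln z\Big\}.$$
The right side does not depend on $B'$ and tends to zero as $z\to\infty$. Let $\varepsilon\to0$. □

The second lemma replaces a nearly risk neutral distribution by an exactly risk neutral one.

**Lemma 3** *Let $\lambda>\Lambda_\rho$. There are $\kappa>0$, $\rho_1>\rho$, $0<\lambda_1<\lambda$ and $C_0$ with the following property. For every $\nu\in\mathcal M_\kappa$ there is $\mu\in\mathcal M$ such that $F_{\rho_1}(\mu,\nu)\le\lambda_1$, and $\mu(a),\nu(a)\ge e^{-C_0}$ whenever $\mu(a)>0$.*

**Proof.** Take $\Lambda_\rho<\lambda_0<\lambda_1<\lambda$. For $\nu_0\in\mathcal M$, let $\mu_0\in\mathcal M$ attain $f_\rho(\nu_0)$. This value is finite, so $\mu_0\ll\nu_0$. For $\nu$ in an open neighborhood of $\nu_0$ we then have $F_\rho(\mu_0,\nu)<\lambda_0$, and $\nu\ge\nu_0/2$ on the support of $\mu_0$.

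Finitely many of these neighborhoods cover $\mathcal M$, and hence also $\mathcal M_\kappa$ for small $\kappa$. This gives $C_0$. Finally, $F_{\rho_1}(\mu,\nu)\le F_\rho(\mu,\nu)+(\rho_1-\rho)C_0$, so it suffices to take $\rho_1$ close to $\rho$. □

**Proof of Theorem 3.** We verify (4). Let $B',z'$ be as in the definition of speed. Take the constants of Lemma 3, and then $\theta,\gamma$ from Lemma 1. Fix $\ell$ such that $G_\ell$ is one-to-one on $\mathcal A$.

Put $u=n/y$, so that $u\le n$. We may assume that $u$ exceeds a large constant, since otherwise (4) is trivial. Let
$$K=\lceil(1+\rho_1)(\ln u)/\lambda\rceil\le n/2.$$

Fix a sequence $x_1^n\in\mathcal A^n$ with $\ln S_n(\widehat B)\le y$. We shall show that $B'$ is slow from many starting points of this sequence. For a string $s$ of length $|s|\le K$ put
$$N(s)=\big|\{0\le i\le n-K:\ x_{i+1}^{i+|s|}=s\}\big|,\qquad Q(s)=\frac{N(s)}{n-K+1}.$$
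If $|s|<K$ and $N(s)>0$, then $\nu_s(a)=N(sa)/N(s)$ is a distribution on $\mathcal A$.

Suppose that $\nu_s\notin\mathcal M_\kappa$. By Lemma 1, a pattern expert for $s$ gains at least $\gamma N(s)$ in log wealth on the days following the counted occurrences. It invests on at most $K$ other days, and loses at most $\ln2$ on each. Its initial capital is at least $e^{-CK}$. Therefore $\gamma N(s)\le y+CK$. Since $y\ge1$, this gives $Q(s)<C_1K/u$ for a constant $C_1\ge1$.

Put $v=u/(C_1K)$, so that $1<v\le u$. Call $s$ *frequent* if $|s|<K$ and $Q(s)\ge1/v$. We have shown that $\nu_s\in\mathcal M_\kappa$ for every frequent $s$. Let $\mu_s\in\mathcal M$ correspond to $\nu_s$ as in Lemma 3.

Now draw an auxiliary random string $\zeta$, starting from the empty string. As long as the current string $s$ is frequent, append a symbol drawn from $\mu_s$. Stop at the first string that is not frequent, and let $\tau\le K$ be its length. Write $\widetilde Q(s)$ for the probability that this procedure passes through $s$.

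Every $\mu_s$ is risk neutral. By (1), the probability that $B'$ reaches $z'$ along $\zeta_1^\tau$ is at most $1/z'$.

Next consider
$$Z_k=\ln\frac{\widetilde Q(\zeta_1^{k\wedge\tau})}{Q(\zeta_1^{k\wedge\tau})^{1+\rho_1}}.$$
By Lemma 3 its increments are bounded by a constant. Their conditional means are $F_{\rho_1}(\mu_s,\nu_s)\le\lambda_1$ before stopping, and zero afterwards. As $\lambda_1<\lambda$, the Azuma–Hoeffding inequality gives
$$\mathbf P\{Z_k>\lambda k+C_2\}\le e^{-ck-cC_2}\qquad(k\ge1,\ C_2>0).$$
Choose $C_2$ so that the sum over $k$ is at most $(1-1/z')/2$.

There is then a prefix-free set $\mathcal S$ of stopped strings, of total $\widetilde Q$-probability at least $(1-1/z')/2$, such that along each $s\in\mathcal S$ the strategy $B'$ does not reach $z'$ and
$$\widetilde Q(s)\le e^{\lambda|s|+C_2}\,Q(s)^{1+\rho_1}.$$
For $s\in\mathcal S$ we claim that
$$Q(s)\,e^{\lambda|s|}\ge e^{-C_2}v^{\rho_1}\,\widetilde Q(s).\tag{5}$$
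If $Q(s)<1/v$, this follows from the preceding inequality. Otherwise $|s|=K$, and the left side is at least $u^{1+\rho_1}/v\ge v^{\rho_1}$.

If $x_{i+1}^{i+K}$ begins with $s\in\mathcal S$, then $\min(T_i',K)\ge|s|$. Summing (5) over $\mathcal S$, we obtain
$$\frac1{n-K+1}\sum_{i=0}^{n-K}e^{\lambda\min(T_i',K)}\ge\sum_{s\in\mathcal S}Q(s)e^{\lambda|s|}\ge c\,v^{\rho_1}.$$
This holds for every sequence with $\ln S_n(\widehat B)\le y$, with the same constant $c$. By stationarity, the expectation of the left side in the market is at most $\mathbf Ee^{\lambda T'}$. Markov's inequality yields
$$\mathbf P\{\ln S_n(\widehat B)\le y\}\le C\,\mathbf E\{e^{\lambda T'}\}\Big(\frac{\ln u}u\Big)^{\rho_1}.$$
Thus (4) holds for any $\rho'\in(\rho,\rho_1)$, and Lemma 2 applies. □

## 5 Prediction for Fast Markets: Histogram Experts

We return to the unmodified strategy of [9]. The condition below holds for all polynomially or geometrically decreasing weights.

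**Theorem 4** *Let $\mathcal A$ be finite with $\mathcal M\ne\emptyset$. Assume that $\ln(1/q_{k,\ell})\le e^{o(k)}$ as $k\to\infty$, for some $\ell$ for which $G_\ell$ is one-to-one on $\mathcal A$. If $\rho>0$ and $\lambda>\rho h$, then $B_H$ is $\rho$-optimal in every $\mathcal A$-market of speed $\lambda$.*

The tool for the proof combines two known ideas. One is the logarithmic regret of the empirically best portfolio (Merhav, Feder [14], Hazan, Agarwal, Kale [12]). The other is the comparison of Markov rules with more general rules on individual sequences (Feder, Merhav, Gutman [6]). We prove the form that we need.

**Lemma 4** *Let $G_\ell$ be one-to-one on $\mathcal A$, let $x_1^n\in\mathcal A^n$, and let $1\le k\le n/2$. Let $J_k$ be the number of distinct strings $x_{i+1}^{i+k}$, $0\le i<n-k$. For any strategy $B'$, let $S_k^{[i]}$ be its wealth on the returns $x_{i+1}^{i+k}$. Then*
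$$\frac1k\sum_{i=0}^{n-k}\ln S_k^{[i]}\le\ln S_n(B^{(k,\ell)})+Ck+CJ_k\ln\frac{en}{J_k},$$
*where $C$ depends only on $\mathcal A$.*

**Proof.** Put
$$\Phi=\max_{b(\cdot)}\sum_{t=k+1}^n\ln\big(b(x_{t-k}^{t-1}),x_t\big).$$
For each $1\le j\le k$, the portfolio that $B'$ uses on its $j$-th day is a function of fewer than $k$ preceding returns. The sum of its log returns over all starting points is therefore at most $\Phi+Ck$, where the last term covers the ends of the sequence. So the left side of the lemma is at most $\Phi+Ck$.

Now fix a string of length $k$, and let $y_1,\dots,y_r$ be the returns following its successive occurrences. Put $\phi_t(b)=\sum_{i\le t}\ln(b,y_i)$. On the return $y_t$ the expert uses a maximizer $b_t$ of $\phi_{t-1}$. Let $b_{r+1}$ maximize $\phi_r$. Induction on $r$ gives $\max\phi_r\le\sum_t\ln(b_{t+1},y_t)$. Hence the regret of the expert on these days is at most $\sum_t\Delta_t$, where
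$$\Delta_t=\ln(b_{t+1},y_t)-\ln(b_t,y_t)\le C.$$

Suppose that $y_t$ has occurred $N\ge1$ times among $y_1^{t-1}$. The ratios $w_i=(b_{t+1},y_i)/(b_t,y_i)$ lie in a fixed compact subset of $(0,\infty)$, on which $\ln w\le w-1-c(\ln w)^2$. The optimality of $b_t$ gives $\sum_{i<t}(w_i-1)\le0$. Together with the optimality of $b_{t+1}$, this yields
$$0\le\phi_t(b_{t+1})-\phi_t(b_t)\le\Delta_t-cN\Delta_t^2.$$
Thus $\Delta_t\le1/(cN)$, and the regret for this string is at most $C(1+\ln r)$.

Summing over the $J_k$ strings and using the concavity of the logarithm, we get
$$\Phi\le\ln S_n(B^{(k,\ell)})+Ck+CJ_k\ln(en/J_k).\qquad\square$$

**Proof of Theorem 4.** Again we verify (4), assuming that $u=n/y\le n$ is large. Choose $h<h_1<h_2<\lambda/\rho$, and choose $\kappa>0$ such that $H\le h_1$ on $\mathcal M_\kappa$. Take $\theta,\gamma$ from Lemma 1 and an integer $R\ge1$ with $Rh_2\ge2\ln m$. Put
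$$k_1=\Big\lfloor\frac{\ln u}{Rh_2}\Big\rfloor,\qquad k_2=Rk_1.$$

Fix $x_1^n\in\mathcal A^n$ with $\ln S_n(B_H)\le y$. For $k\in\{k_1,k_2\}$ we have
$$\ln S_n(B^{(k,\ell)})\le y+\ln(1/q_{k,\ell})\le n\,u^{-1+o(1)}.$$
The function $t\ln(e/t)$ is increasing on $(0,1]$. So for each fixed $\alpha\in(0,1)$ and all large $u$, Lemma 4 shows that
$$J_k\le nu^{-\alpha}\quad\Longrightarrow\quad\frac1n\sum_{i=0}^{n-k}\ln S_k^{[i]}\le u^{-\alpha/2}\quad\text{for every strategy.}\tag{6}$$

We first use (6) with $k=k_1$ and $\alpha=1/2$. This is allowed because $J_{k_1}\le m^{k_1}\le u^{1/2}\le nu^{-1/2}$. Put $\delta=d\,e^{1-\gamma k_1}$, which is at most $1/2$ for large $u$. Consider the strategy that keeps $1-\delta$ in cash and gives $\delta/(d-1)$ to each constant portfolio $b_{j,\theta}$, $j\ge2$. Its log wealth after $k_1$ days is always at least $-2\delta$. It is at least $1$ if the type of the returns is outside $\mathcal M_\kappa$. By (6), at most $n(2\delta+u^{-1/4})\le nu^{-c}$ windows of length $k_1$ have such a type.

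The set $\mathcal M_\kappa$ is convex. If a window of length $k_2$ has type outside it, then so does one of its $R$ consecutive pieces of length $k_1$. On the other hand, at most $(k_2+1)^me^{k_2h_1}$ strings of length $k_2$ have type inside it. Hence
$$J_{k_2}\le Rnu^{-c}+(k_2+1)^mu^{h_1/h_2}\le nu^{-\alpha}$$
for some fixed $\alpha\in(0,1)$ and all large $u$.

We may now use (6) with $k=k_2$. Apply it to the informed strategy $B'$, modified to hold cash once it has reached $z'$. For this strategy
$$\ln S_{k_2}^{[i]}\ge\ln z'-Ck_2\,I_{\{T_i'>k_2\}}.$$
Since $u^{-\alpha/2}\le(\ln z')/4$ for large $u$, at least $cn/k_2$ of the indices $0\le i\le n-k_2$ satisfy $T_i'>k_2$.

This holds for every sequence with $\ln S_n(B_H)\le y$. Stationarity and Markov's inequality give
$$\mathbf P\{\ln S_n(B_H)\le y\}\le Ck_2\,\mathbf P\{T'>k_2\}\le C(\ln u)\,u^{-\lambda/h_2}.$$
As $\lambda/h_2>\rho$, this implies (4). The theorem follows from Theorem 1 and Lemma 2. □
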